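\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\st}{\quad\mathrm{subject~to}\quad}
\DeclareMathOperator*{\Min}{minimize}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A remark on uniform convex recovery\\ with coherent atoms of bounded height}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weak restricted isometry property gives uniformly stable and robust recovery when the atoms generate a compressed sensing space. This hypothesis can fail for coherent atoms. We prove that, for any $n$ atoms spanning $\RR^N$ and proportional to integer vectors with entries bounded by $H$, a change of norm restores the one inequality that the hypothesis is needed for. Minimizing this single norm recovers \emph{all} combinations of $k$ atoms, stably and robustly, from $O(k\log(nH))$ random measurements with high probability. No incoherence or linear independence is assumed, and the i.i.d.\ entries of the measurement matrix need only $O(\log N)$ subgaussian moments. The same holds for every real basis with condition number at most $H$. For arbitrary real atoms we obtain uniform recovery up to a prescribed accuracy. The norm is polyhedral, but we do not claim that it can be evaluated efficiently.
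\end{abstract}

\section{Introduction}
Lecu\'e and Mendelson \cite{LM} used a weak form of the restricted isometry property (RIP) to prove exact sparse recovery under weak moment assumptions. Zhang \cite{Z} extended this property to general atoms and showed that it implies the robust width property of Cahill and Mixon \cite{CM}. Uniformly stable and robust recovery follows, provided that the atom norm makes the signal model a \emph{compressed sensing space}. This proviso holds for sparse vectors and for low-rank matrices. For coherent atoms it can fail, and then the atom norm may need almost as many measurements as there are unknowns.

The measurements are not at fault. For any $n$ atoms, $O(k\log n)$ Gaussian measurements stably embed all combinations of $k$ of them \cite{BD}, so nonconvex decoders succeed \cite{BDPPG}. The uniform guarantees that we know for convex programs ask for more. The atoms must satisfy the RIP themselves in \cite{RSV}, and the analysis coefficients of the signal must be nearly sparse in \cite{CENR}. The general theories in \cite{CRPW,TG,Ch} assess a given regularizer. For finitely many half-lines, the admissible RIP constant in \cite{TG} tends to zero as the coherence tends to one. Which convex regularizer suits a given model is the question posed in \cite{TGV}. On the negative side, there are bases with polynomial condition number in which every penalty of the form $\|Sx\|_1$ needs $n^{\Omega(1)}$ measurements for $k=O(\log n)$ \cite{KKMR}.

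In this note we show that the geometry of the atoms can be ignored altogether, at the cost of the number of digits needed to write them down. For $n$ atoms of height at most $H$ (Definition \ref{def:height}) we construct one norm with the usual uniform guarantees of the $\ell_1$-norm, at every sparsity $k$, from $O(k\log(nH))$ measurements. This order cannot be improved in general when $H\le n^{O(1)}$ and $k\le n^{1-\Omega(1)}$. The construction applies to unions of subspaces as well, and so covers piecewise constant signals on any connected graph and ReLU networks with bounded integer weights.

The key observation is that a Gaussian vector, once rounded to a suitable lattice, has few possible projections onto each subspace of the model. We can therefore afford to repair each projection separately by deleting lattice points. The points that remain generate the dual unit ball.

\section{Robust width, atoms and height}
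\subsection{Robust width property}
We work in $\RR^N$ with the Euclidean norm $\|\cdot\|_2$. A second norm $\|\cdot\|_\sharp$ has unit ball $B_\sharp$ and dual norm $\|\cdot\|_\diamond$. The letter $g$ denotes a standard Gaussian vector in $\RR^N$, and logarithms are natural.

\begin{definition}[robust width property, \cite{CM}]
A linear map $\Phi:\RR^N\to\RR^m$ has the $(\rho,\alpha)$-robust width property over $B_\sharp$ if $\|\Phi z\|_2\ge\alpha\|z\|_2$ whenever $\|z\|_2>\rho\|z\|_\sharp$.
\end{definition}

Let $0\in\cA\subseteq\RR^N$. In \cite{CM}, the triple $(\RR^N,\cA,\|\cdot\|_\sharp)$ is called a compressed sensing space with bound $L$ if, for each $a\in\cA$, every $z$ splits as $z_1+z_2$ with $\|a+z_1\|_\sharp=\|a\|_\sharp+\|z_1\|_\sharp$ and $\|z_2\|_\sharp\le L\|z\|_2$. Two uses of the triangle inequality then give the following property, which is all that recovery requires.

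\begin{definition}[weak compressed sensing space]
The triple $(\RR^N,\cA,\|\cdot\|_\sharp)$ is a weak compressed sensing space with bound $L$ if
\begin{equation}\label{eq:cs}
\|a+z\|_\sharp\ge\|a\|_\sharp+\|z\|_\sharp-2L\|z\|_2\qquad\text{for all }a\in\cA,\ z\in\RR^N.
\end{equation}
\end{definition}

Every norm satisfies \eqref{eq:cs} for some $L$. What matters is the scale-free product $L\cdot\EE\|g\|_\diamond$, whose square will bound the number of measurements.

\subsection{Atoms and the weak RIP}
Let $\cB$ be a symmetric set of unit vectors spanning $\RR^N$. Its elements are called atoms, and the atom norm $\|\cdot\|_\cB$ is the gauge of their convex hull. A vector is $k$-simple if it is a linear combination of at most $k$ atoms. We write $\cA_k$ for the set of such vectors.

\begin{definition}[weak RIP, \cite{LM,Z}]
A linear map $\Phi$ has the $(k,\alpha,\beta)$-weak RIP relative to $\cB$ if $\|\Phi a\|_2\ge\alpha\|a\|_2$ for all $a\in\cA_k$ and $\|\Phi b\|_2\le\beta$ for all $b\in\cB$.
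\end{definition}

The next example shows what goes wrong for coherent atoms. The atom norm has to be replaced, and the weak RIP relative to $\cB$ cannot serve as the condition on $\Phi$ for any replacement.

\begin{proposition}\label{prop:example}
Let $d\ge4$, let $e_0,\dots,e_d$ be the standard basis of $\RR^{d+1}$, and let $\cB$ consist of the vectors $\pm(de_0\pm e_i)/\sqrt{d^2+1}$ for $1\le i\le d$.
\begin{enumerate}
\item[a)] If $m<d$, then for every $\Phi$ with $m$ rows, atom norm minimization fails to identify the $2$-simple vector $e_0$.
\item[b)] For every convex $f:\RR^{d+1}\to\RR$, there is a $\Phi$ with the $(\lfloor d/2\rfloor,1,\sqrt{1+4/d})$-weak RIP such that minimizing $f$ fails to identify some $1$-simple vector.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $x=(x_0,x')$. Then $\|x\|_\cB=\sqrt{d^2+1}\,\max\{|x_0|/d,\|x'\|_1\}$. If $m<d$, the kernel of $\Phi$ contains some $z\ne0$ with $z_0=0$. For small $t$, the vector $e_0+tz$ has the same norm and the same measurements as $e_0$. This proves a).

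For b), let $a$ maximize $f$ among the points $de_0\pm e_i$. By symmetry we may assume $a=de_0+e_1$. Put $z=-e_1+(d-1)^{-1}\sum_{i\ge2}e_i$. Convexity gives $f(a+z)\le f(a)$. Let $\Pi$ be the orthogonal projection of $\RR^d$ onto $z^\perp$, and set $\Phi x=(x_0,2\sqrt d\,\Pi x')$. Then $\Phi z=0$, so $a$ is not the unique minimizer.

We have $\|z\|_2^2\le2$, and deleting at most $d/2$ coordinates of $z$ leaves squared length at least $1/(2d)$. Hence $\|\Pi x'\|_2^2\ge\|x'\|_2^2/(4d)$ if $x'$ has at most $d/2$ nonzero entries. This gives $\alpha=1$. Finally, $\|\Phi b\|_2^2\le(d^2+4d)/(d^2+1)\le 1+4/d$ for each atom $b$.
\end{proof}

\subsection{Height}
Our only quantitative assumption on the model is arithmetic.

\begin{definition}[height]\label{def:height}
A finite family of nonzero vectors in $\RR^N$ has height at most $H$ if they are scalar multiples of vectors $Tv_i$, where $T$ is one invertible real matrix, $v_i\in\ZZ^N$, and
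$$\|T\|\,\|T^{-1}\|\,\max_i\|v_i\|_\infty\le H .$$
Here $\|T\|$ is the operator norm.
\end{definition}

Take $T=I$. Then every family of $\{0,\pm1\}$-vectors has height $1$, and every family stored in $s$-bit fixed-point format has height at most $2^s$. Such families may be highly redundant and may contain short linear dependencies. Take instead $v_i=e_i$. Then every real basis has height at most its condition number. The atoms of Proposition \ref{prop:example} have height at most $d$. A redundant family with irrational entries need not have finite height.

\section{Main results}
We first state the main result for unions of subspaces.

\begin{theorem}[bounded height gives a weak compressed sensing space]\label{thm:main}
Let $E_1,\dots,E_M$ be subspaces of $\RR^N$. Suppose that $E_j$ is spanned by $k_j$ vectors, all taken from one family of height at most $H$. Let $\pi_j>0$ satisfy $\sum_j\pi_j\le1$, and put
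$$Q=9HN^{3/2},\qquad L_j=\frac12+\sqrt{2k_j\log Q+2\log(24/\pi_j)} .$$
Then there is a polyhedral norm $\|\cdot\|_\sharp$ on $\RR^N$ such that
\begin{enumerate}
\item[a)] for every $j$, the triple $(\RR^N,E_j,\|\cdot\|_\sharp)$ is a weak compressed sensing space with bound $L_j$;
\item[b)] $\frac12\|x\|_2\le\|x\|_\sharp\le4\sqrt N\|x\|_2$ for all $x$, and $\EE\|g\|_\diamond\le4$.
\end{enumerate}
\end{theorem}

We use Gaussian concentration in the following form \cite{Ma}. If two Borel sets $U,V\subseteq\RR^N$ are at distance at least $r$, then
\begin{equation}\label{eq:conc}
\PP(g\in U)\,\PP(g\in V)\le e^{-r^2/4}.
\end{equation}
Rule (i) below is the familiar deletion argument that finds a subgraph of large minimum degree; see also the thickness lemma of \cite{RM}. Running it together with rule (ii) makes the conclusion hold for all signals and all directions at once.

\begin{proof}
The proof has four steps.

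\textbf{Step 1: rounding.} Let $T$ and $v_i$ be as in Definition \ref{def:height}. Scale $T$ so that $\|T\|=1$, and put
$$\kappa=\|T^{-1}\|,\qquad \eta=\frac1{\kappa\sqrt N},\qquad \Lambda=\eta\,T^{-\top}\ZZ^N .$$
Let $u$ be the integer vector nearest to $T^\top g/\eta$, and let $\hat g=\eta T^{-\top}u\in\Lambda$. Then
\begin{equation}\label{eq:round}
\|\hat g-g\|_2\le\kappa\eta\sqrt N/2=1/2 .
\end{equation}
The law $\mu$ of $\hat g$ is symmetric. The set $P_0=\{y\in\Lambda:\|y\|_2\le4\sqrt N\}$ is finite and symmetric. By \eqref{eq:round} and Markov's inequality,
$$\mu(P_0)\ge\PP\big(\|g\|_2\le\tfrac72\sqrt N\big)\ge1-\tfrac4{49}\ge\tfrac{11}{12}.$$

For $y\in P_0$, the number $\langle y,Tv_i\rangle$ lies in $\eta\ZZ$. Its absolute value is at most $4NH/\kappa=4HN^{3/2}\eta$, so it takes at most $Q$ values. Say that two points of $P_0$ lie in the same \emph{$j$-class} if they have the same orthogonal projection onto $E_j$. This projection is determined by $k_j$ of the numbers $\langle y,Tv_i\rangle$. Hence there are at most $Q^{k_j}$ different $j$-classes.

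\textbf{Step 2: deleting points.} Put $\varepsilon_j=\pi_jQ^{-k_j}/24$. The definition of $L_j$ says that
\begin{equation}\label{eq:eps}
e^{-(2L_j-1)^2/4}=\varepsilon_j^2 .
\end{equation}
Start with $P=P_0$. Apply the following rules in any order, for any $j$ and any $j$-class $C$, as long as one of them removes a point:
\begin{enumerate}
\item[(i)] if $\mu(C\cap P)<\varepsilon_j$, remove from $P$ the points of $C\cap P$ and their negatives;
\item[(ii)] if $\mu(C\cap P)\ge\varepsilon_j$, remove from $P$ all points $y$ with $\dist(y,C\cap P)>2L_j$, and their negatives.
\end{enumerate}
The process stops because $P_0$ is finite. The final set $P$ is symmetric, and for every $j$-class $C$,
\begin{equation}\label{eq:net}
C\cap P\ne\emptyset\quad\Longrightarrow\quad\dist(y,C\cap P)\le2L_j\ \text{ for all }y\in P .
\end{equation}

We now bound the mass removed on behalf of one pair $(j,C)$. Rule (i) removes points at most once, and it costs at most $2\varepsilon_j$. Rule (ii) may act many times. Let $A$ be the set $C\cap P$ just before its last action. Let $F$ be the union of the sets $\{y\in P:\dist(y,C\cap P)>2L_j\}$ over all its actions. Since $C\cap P$ only shrinks, every point of $F$ is at distance more than $2L_j$ from $A$. By \eqref{eq:round}, the preimages of $A$ and $F$ under rounding are at distance at least $2L_j-1$. So \eqref{eq:conc} and \eqref{eq:eps} give $\mu(A)\mu(F)\le\varepsilon_j^2$. As $\mu(A)\ge\varepsilon_j$, we get $\mu(F)\le\varepsilon_j$. Thus all actions of rule (ii) together cost at most $2\varepsilon_j$. Summing over the pairs $(j,C)$ yields
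\begin{equation}\label{eq:mass}
\mu(P)\ge\frac{11}{12}-4\sum_jQ^{k_j}\varepsilon_j\ge\frac34 .
\end{equation}

\textbf{Step 3: the norm and its width.} Define
$$\|x\|_\sharp=\max_{y\in P}\langle y,x\rangle .$$
This is a seminorm, and $\|x\|_\sharp\le4\sqrt N\|x\|_2$. If $x$ is a unit vector, then \eqref{eq:round} and \eqref{eq:mass} give
$$\PP\big(|\langle g,x\rangle|\le\|x\|_\sharp+\tfrac12\big)\ge\tfrac34 .$$
Since $\PP(|\langle g,x\rangle|\le1)<3/4$, it follows that $\|x\|_\sharp\ge1/2$. So $\|\cdot\|_\sharp$ is a norm, and $\|y\|_\diamond\le2\|y\|_2$ for all $y$.

On the event $\hat g\in P$ we have $\|g\|_\diamond\le\|\hat g\|_\diamond+2\|g-\hat g\|_2\le2$. The median of $\|g\|_\diamond$ is therefore at most $2$. The function $\|\cdot\|_\diamond$ is $2$-Lipschitz, so the Gaussian Poincar\'e inequality bounds the standard deviation of $\|g\|_\diamond$ by $2$. The mean and the median differ by at most the standard deviation. This proves b).

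\textbf{Step 4: the inequality.} Let $a\in E_j$ and $z\in\RR^N$. Choose $y_a,y_z\in P$ with $\langle y_a,a\rangle=\|a\|_\sharp$ and $\langle y_z,z\rangle=\|z\|_\sharp$. Let $C$ be the $j$-class of $y_a$. By \eqref{eq:net}, there is $y\in C\cap P$ with $\|y-y_z\|_2\le2L_j$. Since $y$ and $y_a$ have the same projection onto $E_j$,
$$\|a+z\|_\sharp\ge\langle y,a+z\rangle=\langle y_a,a\rangle+\langle y_z,z\rangle+\langle y-y_z,z\rangle\ge\|a\|_\sharp+\|z\|_\sharp-2L_j\|z\|_2 .$$
This proves a).
\end{proof}

Note that $a$ is an arbitrary real vector in $E_j$. Only the spanning vectors are subject to the height condition. The weights $\pi_j$ let one norm serve all sparsity levels.

\begin{corollary}\label{cor:atoms}
Let $\cB=\{\pm b_1,\dots,\pm b_n\}$, $n\ge2$, be atoms of height at most $H$, and put $\ell=6\sqrt{\log(nH)}$. There is a norm $\|\cdot\|_\sharp\le\ell\,\|\cdot\|_\cB$ satisfying Theorem \ref{thm:main}\,b) such that, for every $k\ge1$, the triple $(\RR^N,\cA_k,\|\cdot\|_\sharp)$ is a weak compressed sensing space with bound $\ell\sqrt k$.
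\end{corollary}

\begin{proof}
For each nonempty $S\subseteq\{1,\dots,n\}$, take the span of $\{b_i:i\in S\}$ with weight $(2n)^{-|S|}$. These weights sum to at most $1$. Since $N\le n$, the bound in Theorem \ref{thm:main} for $|S|\le k$ is at most
$$\tfrac12+\sqrt{2k\log(18Hn^{5/2})+2\log24}\le\tfrac12+\sqrt{23k\log(nH)}\le\ell\sqrt k .$$
Taking $k=1$, $a=b_i$ and $z=-b_i$ in \eqref{eq:cs} gives $\|b_i\|_\sharp\le\ell$. Hence $\|\cdot\|_\sharp\le\ell\,\|\cdot\|_\cB$.
\end{proof}

Next we check that \eqref{eq:cs} is enough for the three programs treated in \cite{Z}. The argument is the standard one, as in \cite{CM}.

\begin{theorem}[robust width implies stable and robust recovery]\label{thm:rec}
Let $(\RR^N,\cA,\|\cdot\|_\sharp)$ be a weak compressed sensing space with bound $L>0$, and let $\Phi$ have the $(\frac1{8L},\alpha)$-robust width property over $B_\sharp$, with $\alpha>0$. Let $x^\natural\in\RR^N$, $a\in\cA$, $\lambda>0$ and $y=\Phi x^\natural+w$. Put $\Delta=\|x^\natural-a\|_\sharp/L$.
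\begin{enumerate}
\item[a)] If $\|\Phi^\top w\|_\diamond\le\lambda/2$, then every solution $x^*$ of the Lasso
$$\Min_x\ \tfrac12\|\Phi x-y\|_2^2+\lambda\|x\|_\sharp$$
satisfies $\|x^*-x^\natural\|_2\le\max\{\Delta,\,8\lambda L/\alpha^2\}$.
\item[b)] If $\|w\|_2\le\epsilon$, then every solution $x^*$ of basis pursuit
\begin{equation}\label{eq:bp}
\Min_x\ \|x\|_\sharp\st\|\Phi x-y\|_2\le\epsilon
\end{equation}
satisfies $\|x^*-x^\natural\|_2\le\max\{\Delta,\,2\epsilon/\alpha\}$.
\item[c)] If $\|\Phi^\top w\|_\diamond\le\lambda$, then every solution $x^*$ of the Dantzig selector
$$\Min_x\ \|x\|_\sharp\st\|\Phi^\top(\Phi x-y)\|_\diamond\le\lambda$$
satisfies $\|x^*-x^\natural\|_2\le\max\{\Delta,\,8\lambda L/\alpha^2\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $z=x^*-x^\natural$. We may assume $\|z\|_2>\Delta$. By \eqref{eq:cs} and the triangle inequality,
\begin{equation}\label{eq:gap}
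\|x^*\|_\sharp-\|x^\natural\|_\sharp\ge\|z\|_\sharp-2L\|z\|_2-2L\Delta>\|z\|_\sharp-4L\|z\|_2 .
\end{equation}

In a), comparing the objective at $x^*$ and at $x^\natural$ gives
$$\tfrac12\|\Phi z\|_2^2\le\langle\Phi^\top w,z\rangle+\lambda\big(\|x^\natural\|_\sharp-\|x^*\|_\sharp\big)<\lambda\big(4L\|z\|_2-\tfrac12\|z\|_\sharp\big).$$
Hence $\|z\|_\sharp<8L\|z\|_2$. The robust width property then gives $\alpha^2\|z\|_2^2\le\|\Phi z\|_2^2\le8\lambda L\|z\|_2$.

In b) and c), the point $x^\natural$ is feasible, so \eqref{eq:gap} gives $\|z\|_\sharp<4L\|z\|_2$. Again $\alpha\|z\|_2\le\|\Phi z\|_2$. In b) we conclude from $\|\Phi z\|_2\le2\epsilon$. In c) we conclude from $\|\Phi z\|_2^2\le\|\Phi^\top\Phi z\|_\diamond\|z\|_\sharp\le8\lambda L\|z\|_2$.
\end{proof}

It remains to verify the robust width property. As in \cite{LM}, logarithmically many moments suffice. We call $\Phi=m^{-1/2}\Gamma\in\RR^{m\times N}$ a \emph{weak moment matrix with constant $K$} if the entries of $\Gamma$ are independent copies of a random variable $\xi$ with
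$$\EE\xi=0,\qquad\EE\xi^2=1,\qquad\|\xi\|_{L_p}\le K\sqrt p\quad\text{for }2\le p\le4+2\log N .$$
Gaussian and random sign matrices are examples. Below, $C$ and $c$ denote positive constants that depend only on $K$.

\begin{theorem}[weak moments imply robust width]\label{thm:rw}
Let $\|\cdot\|_\sharp$ satisfy Theorem \ref{thm:main}\,b), and let $\Phi$ be a weak moment matrix with $m\ge C\rho^{-2}$ rows. With probability at least $1-e^{-cm}$, it has the $(\rho,c)$-robust width property over $B_\sharp$.
\end{theorem}

\begin{proof}
We use Mendelson's small-ball method \cite{Me}, in the form of \cite[Proposition 5.1]{Tr}. Let $\Gamma_1,\dots,\Gamma_m$ be the rows of $\Gamma$, let $s_1,\dots,s_m$ be independent random signs, and put $\zeta=m^{-1/2}\sum_rs_r\Gamma_r$. Suppose that $\PP(|\langle\Gamma_1,x\rangle|\ge1/2)\ge q$ for all $x$ in a set $S$. The cited result states that, for each $t>0$, with probability at least $1-e^{-t^2/2}$,
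\begin{equation}\label{eq:sb}
\inf_{x\in S}\|\Gamma x\|_2\ge\frac{q\sqrt m-t}{4}-2\,\EE\sup_{x\in S}\langle\zeta,x\rangle .
\end{equation}

\textbf{Step 1: we show that $\EE\|\zeta\|_\diamond\le C$.} Condition on the signs $s_r$ and symmetrize entry by entry. This gives $\EE\|\zeta\|_\diamond\le2\EE\|h\|_\diamond$, where $h_i=m^{-1/2}\sum_rs_{ri}\Gamma_{ri}$ and the $s_{ri}$ are independent signs. The coordinates $h_i$ are independent and symmetric.

Fix an even integer $p_0$ between $2+2\log N$ and $4+2\log N$. For $2\le 2j\le p_0$,
$$\EE\xi^{2j}\le(2jK^2)^j\le(2eK^2)^jj!\le\EE(3Kg_1)^{2j}.$$
Expanding $\EE h_i^p$ and comparing term by term gives $\|h_i\|_{L_p}\le3K\|g_1\|_{L_p}\le3K\sqrt p$ for even $p\le p_0$.

Let $\tau=3eK\sqrt{p_0}$ and $u_i=h_i\mathbf 1_{\{|h_i|\le\tau\}}$. Then $\|u_i\|_{L_p}\le3eK\sqrt p$ for every even $p$. So $u$ has independent symmetric subgaussian coordinates, and $\|\langle u,x\rangle\|_{\psi_2}\le C\|x\|_2$ for all $x$. For such a vector, Talagrand's comparison theorem \cite[Section 8.6]{V} gives $\EE\|u\|_\diamond\le C\,\EE\|g\|_\diamond$, which is bounded by assumption. The remainder satisfies
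$$\EE\|h-u\|_2^2\le N\tau^{2-p_0}\,\EE h_1^{p_0}\le N\tau^2e^{-p_0}\le\tau^2e^{-p_0/2}\le C .$$
Since $\|\cdot\|_\diamond\le2\|\cdot\|_2$, the claim follows.

\textbf{Step 2: the small-ball estimate.} Let $S=\{x:\|x\|_2=1,\ \|x\|_\sharp<1/\rho\}$, which we may assume nonempty. For a unit vector $x$, we have $\EE\langle\Gamma_1,x\rangle^4\le3+16K^4$. By the Paley--Zygmund inequality we can take $q=\frac9{16}(3+16K^4)^{-1}$. By Step 1, the expectation in \eqref{eq:sb} is at most $C/\rho$. Choose $t=q\sqrt m/2$. If $m$ is at least a sufficiently large multiple of $\rho^{-2}$, then \eqref{eq:sb} gives $\inf_{x\in S}\|\Phi x\|_2\ge q/16$.
\end{proof}

Combining these results gives the guarantee announced in the abstract.

\begin{theorem}[uniform recovery with coherent atoms]\label{thm:final}
Let $\cB=\{\pm b_1,\dots,\pm b_n\}$, $n\ge2$, be unit vectors that span $\RR^N$ and have height at most $H$. There is a norm $\|\cdot\|_\sharp$, independent of $k$ and $\Phi$, with the following property. Let $k\ge1$, and let $\Phi$ be a weak moment matrix with
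$$m\ge Ck\log(nH).$$
Then, with probability at least $1-e^{-cm}$, simultaneously for all $x^\natural\in\RR^N$, $\epsilon\ge0$ and $\|w\|_2\le\epsilon$, every solution $x^*$ of \eqref{eq:bp} satisfies
$$\|x^*-x^\natural\|_2\le\frac1{\sqrt k}\,\inf_{a\in\cA_k}\|x^\natural-a\|_\cB+C\epsilon .$$
In particular, without noise, all $k$-simple vectors are recovered exactly.
\end{theorem}

\begin{proof}
Take the norm of Corollary \ref{cor:atoms} and $L=\ell\sqrt k$. Apply Theorem \ref{thm:rw} with $\rho=1/(8L)$, and then Theorem \ref{thm:rec}\,b). Finally, $\|x^\natural-a\|_\sharp/L\le\|x^\natural-a\|_\cB/\sqrt k$.
\end{proof}

The Lasso and Dantzig bounds of Theorem \ref{thm:rec} hold on the same event. For the standard basis, any decoder with the guarantee of Theorem \ref{thm:final} needs at least a constant multiple of $k\log(n/k)$ measurements \cite[Chapter 11]{FR}. This gives the optimality stated in the introduction.

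Without a height assumption, rounding the atoms gives a weaker conclusion.

\begin{corollary}[arbitrary atoms]\label{cor:any}
Let $\cB$ be any set of atoms in $\RR^N$, $N\ge2$, finite or not. Let $0<\delta<1$, and suppose that $\cB$ contains a $\delta/(8\sqrt N)$-net with $n$ points. There is a norm such that the following holds for every $k\ge1$ and every weak moment matrix with $m\ge Ck\log(nN/\delta)$, with probability at least $1-e^{-cm}$. For all $x^\natural=\sum_{i=1}^k\sigma_ib_i$ with $b_i\in\cB$, and all $\|w\|_2\le\epsilon$, every solution of \eqref{eq:bp} satisfies
$$\|x^*-x^\natural\|_2\le\delta\sum_i|\sigma_i|+C\epsilon .$$
\end{corollary}

\begin{proof}
Put $\delta'=\delta/(8\sqrt N)$. For each net point $b$, round $\sqrt Nb/\delta'$ to an integer vector and normalize it. This moves $b$ by at most $\delta'$. Add the standard basis and all negatives. The new family has at most $n+N$ atoms up to sign, and height at most $9N/\delta$. Take its norm from Corollary \ref{cor:atoms}. Some $a$ that is $k$-simple for the new atoms satisfies $\|x^\natural-a\|_2\le2\delta'\sum_i|\sigma_i|$. By Theorem \ref{thm:main}\,b), $\|x^\natural-a\|_\sharp\le\delta\sum_i|\sigma_i|$. Since $L=\ell\sqrt k\ge1$, Theorems \ref{thm:rw} and \ref{thm:rec} finish the proof.
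\end{proof}

We give three instances in which the recovery is exact, uniform, stable and robust.

\emph{Correlated Gaussian designs.} Let $X$ have independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma\in\RR^{n\times n}$ has condition number $\kappa$. Then $X=\Gamma\Sigma^{1/2}$ with $\Gamma$ standard Gaussian, and the columns of $\Sigma^{1/2}$ have height at most $\sqrt\kappa$. By Theorem \ref{thm:final}, a norm depending only on $\Sigma$ recovers all $k$-sparse vectors from $O(k\log(n\kappa))$ rows. For the hard instances of \cite{KKMR} this is $O(\log^2n)$.

\emph{Piecewise constant signals.} Consider a connected simple graph on $N\ge2$ vertices, and signals that change value across at most $k$ edges. Each lies in the span of the indicator vectors of at most $k+1$ components. At most $N^{2k}$ such subspaces are needed, and the height is $1$. With equal weights, Theorems \ref{thm:main}--\ref{thm:rw} give recovery from $O(k\log N)$ measurements on every such graph. On a path, total variation minimization needs at least a constant multiple of $\sqrt{kN}$ Gaussian measurements \cite{CX}.

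\emph{Quantized generative networks.} Consider a ReLU network with $k$ inputs and $d$ layers. Suppose that all widths, including those of the input and output, are at most $p\ge2$, and that all weights and biases are integers bounded by $W\ge1$ in absolute value. The network has at most $(p+1)^{kd}$ affine pieces, each with integer coefficients bounded by $((p+1)W)^d$. Its range therefore lies in that many subspaces, each spanned by at most $k+1$ such integer vectors. One norm recovers the whole range from $O(kd\log(pW))$ measurements. For $W\le p^{O(1)}$, this is the order obtained in \cite{BJPD} with a nonconvex decoder.

Two limitations remain. First, the set $P$ in the proof of Theorem \ref{thm:main} is exponentially large in $N$, so these results do not give a polynomial-time algorithm. Second, we have not determined whether the dependence on $H$ in Theorem \ref{thm:final} is necessary. For atoms of infinite height we prove only Corollary \ref{cor:any}.

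\end{document}
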